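\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Pc{{\mathcal P}}
\def\Sc{{\mathcal S}}
\def\Hc{{\mathcal H}}
\def\Dc{{\mathcal D}}
\def\Cc{{\mathcal C}}
\def\Ec{{\mathcal E}}
\def\Leb{\operatorname{Leb}}
\def\reg{\operatorname{reg}}
\def\Id{\operatorname{Id}}

\title{Equilibrium Sets of Time-Inconsistent MDPs:\\ Topological Classification and Dimension}
\author{Claude}
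\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which topological spaces occur as the set of equilibria of an infinite-horizon time-inconsistent Markov decision process, when feedback controls may depend on calendar time. In the countable-state framework of Cao and Wang, with or without entropy regularization, this set is always a cell-like continuum. In particular, it is connected, so there is either one equilibrium or a continuum of them. Conversely, for every summable non-exponential discount function, every cell-like continuum is the equilibrium set of a time-homogeneous model with bounded rewards.

For finitely many states, time-dependent transitions and a positive entropy weight, the answer depends on the tail of the discount function. Under a nontrivial mixture of discount factors bounded away from one, the equilibrium sets are exactly the finite-dimensional cell-like continua. If the factors accumulate at one, as under generalized hyperbolic discounting, then nine states produce every cell-like continuum, including the Hilbert cube. We also revisit the two-state example of Cao and Wang. It has one stationary equilibrium, a continuum of time-dependent ones and, for small entropy weights, equilibria of every period.
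\end{abstract}

\section{Introduction}

An agent who does not discount exponentially will in general want to revise her own plans. Since Strotz \cite{Strotz}, the usual response has been to look for an equilibrium: a policy that each of her successive selves is willing to follow, provided that the later ones do. Unlike optimal policies, different equilibria can have different values. A description of the problem therefore has to include a description of the whole equilibrium set.

For discrete-time Markov decision processes (MDPs), most general results concern existence; see \cite{BH,JN}. Bayraktar, Huang, Wang and Zhou \cite{BHWZ} obtain stationary relaxed equilibria on a finite state space by adding an entropy term and letting its weight $\lambda$ vanish. Cao and Wang \cite{CW} extend this method to countably many states, unbounded rewards and time-dependent transitions. On an infinite horizon, uniqueness or convergence of policy iteration is available under strong discounting \cite{CW,HYZ}. Multiplicity is known from particular models. There are continua of equilibria in saving and growth problems \cite{EL,KS}, and time-dependent equilibria in time-homogeneous stopping problems \cite{NZ,OR}.

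The controls in \cite{CW} depend on calendar time, and the fixed-point argument there takes place in a product topology. The equilibria thus form a compact metrizable space, and we ask which spaces can arise. The question already matters for the two-state example in \cite[Section 5.2]{CW}, whose regularized equilibrium is stated to be unique. That statement is correct among stationary controls. We will see that it fails in the full class of controls of \cite{CW}.

Our first main result, Theorem~\ref{thm:structure}, shows that for every $\lambda\ge0$ the equilibrium set is a \emph{cell-like continuum}, that is, a decreasing intersection of compact absolute retracts. It cannot consist of two or three points, and it cannot be a Cantor set or a circle. The vanishing-entropy limits also form a continuum (Corollary~\ref{cor:structure}). The proof recovers both existence theorems of \cite{CW} without a fixed-point theorem.

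Our second main result is the converse. By Theorem~\ref{thm:realize}(i), once a non-exponential discount function and an entropy weight are fixed, every cell-like continuum is the equilibrium set of a time-homogeneous model with bounded rewards. For instance, the equilibria may form a pseudo-arc, in which case the set is connected but no two of its points are joined by a path.

Our third main result concerns finitely many states and $\lambda>0$. Consider the weighted discount functions $\delta(k)=\int\rho^kF(d\rho)$ of \cite[Section 5]{CW}, and let $\rho_0$ be the largest point in the support of $F$. Corollary~\ref{cor:trichotomy} gives the following complete list.
\begin{center}
\begin{tabular}{ll}
\hline
Discounting & Equilibrium sets of finite-state models\\
\hline
$F$ is a point mass & a point\\
$F$ is not a point mass and $\rho_0<1$ & the finite-dimensional cell-like continua\\
$\rho_0=1$ & all cell-like continua (nine states suffice)\\
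\hline
\end{tabular}
\end{center}
Quasi-hyperbolic discounting belongs to the second line and generalized hyperbolic discounting to the third. The reason for the difference is that information about choices $n$ periods ahead reaches the current self attenuated by discounting, while $n$ successive selves can amplify a small incentive by $2^n$. When $\rho_0=1$ the attenuation is subexponential (Lemma~\ref{lm:read}), and a fixed number of states can carry arbitrarily many independent parameters back from infinity. Our finite-state constructions use time-dependent transitions. We do not classify the equilibrium sets of models that are both finite and time-homogeneous.

The closest earlier result is due to Demichelis, Ritzberger and Swinkels \cite{DRS}: the subgame perfect equilibria of a finite game of perfect information form one contractible component. Our results show that on an infinite horizon contractibility fails, and they identify exactly what replaces it. Describing a solution set as an intersection of absolute retracts is Aronszajn's idea for differential equations \cite{Aron}, and approximation of infinite games by truncations goes back to \cite{FL}. Equilibria of certain economic models with backward dynamics are studied as inverse limits in \cite{KSY,MR}. Universality theorems for Nash equilibria of finite games, where the sets are semialgebraic, are proved in \cite{BV,Datta}. Our constructions borrow the encoding of circuits by incentives from algorithmic game theory \cite{DGP}, and the use of registers from the theory of narrow neural networks \cite{KL}. To our knowledge, the classification and its dependence on the tail of the discount function are new.

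Section~\ref{sec:model} presents the model and the topological tools. Section~\ref{sec:structure} proves the restrictions on equilibrium sets, and Section~\ref{sec:realize} shows that there are no others. Section~\ref{sec:example} treats the two-state example.

\section{Models and preliminaries}\label{sec:model}

We use the model of \cite{CW}. The state space $\Sc$ is finite or equal to $\N$, and the action space $A\subset\R^\ell$ is nonempty and compact. At time $t\in\N_0$, action $a$ moves the state $X$ from $i$ to $j$ with probability $p(t,i,j,a)$. The relaxed feedback controls form the set $\Pi:=\Pc(A)^{\N_0\times\Sc}$. With the product of the weak topologies, $\Pi$ is compact, convex and metrizable. A control is \emph{stationary} if it does not depend on $t$.

A \emph{discount function} is a nonincreasing summable map $\N_0\to[0,1]$ with value $1$ at $0$. The self at $(t,i)$ assigns the reward $f(s,j,a;t,i)$ to action $a$ in state $j$ at time $s\ge t$. She also values the entropy $\Hc(q):=-\int_Aq\ln q\,da$, with weight $\lambda\ge0$ and discount function $\widetilde\delta$. Writing $f^\varpi$ for the integral of $f$ against $\varpi\in\Pc(A)$, set
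\begin{align}
V^\pi_\lambda(j;t,i)&:=\E\bigg[\sum_{s>t}\Big(f^{\pi(s,X_s)}(s,X_s;t,i)+\lambda\widetilde\delta(s-t)\Hc(\pi(s,X_s))\Big)\,\bigg|\,X_{t+1}=j\bigg],\label{eq:V}\\
Q^\pi_\lambda(t,i,a)&:=f(t,i,a;t,i)+\sum_{j\in\Sc}p(t,i,j,a)V^\pi_\lambda(j;t,i).\notag
\end{align}
If $\lambda=0$, the entropy term is omitted and every $\pi\in\Pi$ is \emph{admissible}. If $\lambda>0$, a control is admissible when each $\pi(t,i)$ has a density and
$$
\|\pi\|_\Hc:=\sup_{t,i}\frac{|\Hc(\pi(t,i))|}{w(i)}<\infty,
$$
where $w$ is the weight introduced below.

\begin{Definition}
An admissible control $\pi$ is an equilibrium if, for all $(t,i)$, the measure $\pi(t,i)$ maximizes $\varpi\mapsto\int_AQ^\pi_\lambda(t,i,a)\varpi(da)+\lambda\Hc(\varpi)$. We denote the set of equilibria by $\Ec_\lambda\subseteq\Pi$.
\end{Definition}

For $\varphi\in C(A)$, define the Gibbs density and the regret by
$$
\Gamma_\lambda[\varphi]:=\frac{e^{\varphi/\lambda}}{\int_Ae^{\varphi/\lambda}da},\qquad \reg(\varpi,\varphi):=\max_A\varphi-\int_A\varphi\,d\varpi .
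$$
For $\lambda>0$, the equilibria are the admissible fixed points of $\Phi_\lambda(\pi)(t,i):=\Gamma_\lambda[Q^\pi_\lambda(t,i,\cdot)]$. For $\lambda=0$, they are the controls with $\reg(\pi(t,i),Q^\pi_0(t,i,\cdot))=0$ for all $(t,i)$.

\subsection{Assumptions and topological preliminaries}

If $\Sc$ is finite, put $w=W=1$. Otherwise, let $w,W:\Sc\to[1,\infty)$ satisfy $w(i)\to\infty$, $w(i)/W(i)\to0$ and $\sup_i\ln W(i)/w(i)<\infty$. The following assumption is in force throughout.

\begin{Assumption}\label{assum}
There are constants $C,c_A>0$, $\gamma\in(0,1)$ and a summable $\delta:\N_0\to[0,\infty)$ such that, for all values of the arguments:
\begin{itemize}
\item[(a)] $|f(s,j,a;t,i)|\le C\delta(s-t)[w(i)+w(j)]$;
\item[(b)] $\sum_jp(t,i,j,a)u(j)\le\gamma u(i)+C$ for $u=w$ and for $u=W$;
\item[(c)] $|f(s,j,a;t,i)-f(s,j,a';t,i)|\le Cw(i)|a-a'|$, and\\ $\sum_j|p(t,i,j,a)-p(t,i,j,a')|W(j)\le CW(i)|a-a'|$;
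\item[(d)] $\Leb(A\cap B_r(a))\ge c_Ar^\ell$ for $a\in A$ and $r\in(0,1]$.
\end{itemize}
\end{Assumption}

\begin{Remark}
Conditions (a)--(c) are Assumptions 2.1--2.3 of \cite{CW}, and (d) follows from the cone condition imposed there. The set $\Ec_0$ consists of all relaxed equilibria of \cite{CW}. For $\lambda>0$, Lemma~\ref{lm:apriori} below and \cite[Lemma 3.1]{CW} show that $\Ec_\lambda$ consists of the regularized equilibria with $|V^\pi_\lambda(j;t,i)|\le M[w(i)+w(j)]$ for some $M$. This is the class in which \cite{CW} proves existence.
\end{Remark}

A compact metric space is an \emph{absolute retract} (AR) if it is a retract of every metric space that contains it. By Dugundji's theorem \cite{Dug}, every retract of a nonempty compact convex metrizable subset of a locally convex space is an AR.

\begin{Definition}
A cell-like continuum is a space homeomorphic to the intersection of a decreasing sequence of compact ARs.
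\end{Definition}

Such a space is nonempty, compact and connected. These are Aronszajn's $R_\delta$-sets; by \cite{Hyman}, they are also the compacta of trivial shape. Examples are cubes, the Hilbert cube, the closed topologist's sine curve and the pseudo-arc.

Given compact metric spaces $X_n$ and continuous maps $f_n:X_{n+1}\to X_n$, the inverse limit $\varprojlim(X_n,f_n)$ is the set of $(x_n)\in\prod_nX_n$ with $x_n=f_n(x_{n+1})$ for all $n$. The next lemma is Brown's approximation theorem \cite{Brown}. We recall its proof because the order of the choices matters below.

\begin{Lemma}\label{lm:brown}
Fix $(X_n,f_n)_{n\ge1}$. There are tolerances $\eps_n=\eps_n(g_1,\dots,g_{n-1})>0$ with the following property. If continuous maps $g_n:X_{n+1}\to X_n$ are chosen successively within uniform distance $\eps_n$ of $f_n$, then $\varprojlim(X_n,g_n)$ is homeomorphic to $\varprojlim(X_n,f_n)$.
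\end{Lemma}

\begin{proof}
For $k\le n$, let $f_{k,n},g_{k,n}:X_n\to X_k$ be the compositions, which are the identity if $k=n$. Put $\eta_0=1$. Choose $\eta_n\le\eta_{n-1}/2$ so that all these maps send $2\eta_n$-close points of $X_n$ to $1/n$-close points. Then choose $\eps_n$ so that they send $\eps_n$-close points to $\eta_n$-close points. The formulas $x\mapsto(\lim_ng_{k,n}(x_n))_k$ and $y\mapsto(\lim_nf_{k,n}(y_n))_k$ converge uniformly and define continuous maps between the two inverse limits. Each moves the $k$th coordinate by at most $2\eta_k$. By the choice of $\eta_n$, they are mutually inverse.
\end{proof}

From now on $I:=[-1,1]$, and vectors carry the maximum norm.

\begin{Lemma}\label{lm:cubes}
Every cell-like continuum $K$ is homeomorphic to an inverse limit of finite-dimensional cubes $I^{D_n}$. If $K$ is finite-dimensional, then $D_n$ can be taken independent of $n$.
\end{Lemma}

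\begin{proof}
Write $K=\bigcap_nZ_n$ with decreasing ARs $Z_n\subseteq I^\N$, and let $r_n:I^\N\to Z_n$ be retractions. The elements of $\varprojlim(I^\N,r_n)$ are the constant sequences with value in $K$. By Lemma~\ref{lm:brown}, we may set all but the first $D_n$ coordinates of $r_n$ to zero, for suitably large $D_n$. This proves the first claim. By \cite[Theorem 1.1]{Lacher}, a finite-dimensional compactum of trivial shape embeds as a cellular subset of a manifold. It is then a decreasing intersection of cells of one dimension, and we take the inclusions as the maps $f_n$.
\end{proof}

\section{Structure of the equilibrium set}\label{sec:structure}

\begin{Theorem}\label{thm:structure}
For every $\lambda\ge0$, the set $\Ec_\lambda$ is a cell-like continuum. So is the set $\{(\lambda,\pi):\lambda\in[\lambda_1,\lambda_2],\ \pi\in\Ec_\lambda\}$ whenever $0<\lambda_1\le\lambda_2$.
\end{Theorem}

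\begin{Corollary}\label{cor:structure}
\begin{itemize}
\item[(i)] Either the equilibrium is unique, or there is a continuum of equilibria and none is isolated. The equilibrium pay-offs of each self form a compact interval.
\item[(ii)] The limits of convergent sequences $\pi^n\in\Ec_{\lambda_n}$ with $\lambda_n\to0+$ form a nonempty compact connected subset of $\Ec_0$.
\end{itemize}
\end{Corollary}

With finitely many states there can be a further restriction.

\begin{Theorem}\label{thm:dim}
Suppose that $\Sc$ is finite and that $\delta(k)+\widetilde\delta(k)=O(\rho^k)$ for some $\rho\in(0,1)$. Then $\Ec_\lambda$ has finite topological dimension for every $\lambda>0$. Moreover, $\dim\Ec_\lambda=O(\ln(1/\lambda))$ as $\lambda\to0+$.
\end{Theorem}

The condition $\lambda>0$ is needed, since $f\equiv0$ gives $\Ec_0=\Pi$.

\subsection{Proofs of Theorem \ref{thm:structure} and Corollary \ref{cor:structure}}

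Entropy is not weakly continuous, so we first confine the equilibria to a compact convex set on which it is. The estimates are variants of \cite[Lemmas 3.1--3.4]{CW}. In this subsection $C$ depends only on the model, and not on $\lambda$. Let $\Dc(L)$ be the set of probability densities $q$ on $A$ with $q(a)\le e^{L|a-a'|}q(a')$ for all $a,a'\in A$.

\begin{Lemma}\label{lm:density}
The set $\Dc(L)$ is nonempty, convex and weakly compact. On it, $\Hc$ is weakly continuous and $|\Hc|\le C+\ell\ln(1+L)$. If $\varphi$ is $L$-Lipschitz and $\tau>0$, then $\Gamma_\tau[\varphi]\in\Dc(L/\tau)$ and
\begin{equation}\label{eq:regret}
\reg(\Gamma_\tau[\varphi],\varphi)\le\tau\big(C+\ell\ln(1+L/\tau)\big).
\end{equation}
\end{Lemma}

\begin{proof}
The defining inequalities are linear, and the uniform density satisfies them. Integrating them over $a'\in A\cap B_{1/(1+L)}(a)$ gives $q(a)\le e\,c_A^{-1}(1+L)^\ell$. Hence $\Dc(L)$ is bounded, closed and equi-Lipschitz, and so compact in $C(A)$. The uniform and weak topologies therefore agree on it, and $\Hc$ is continuous. The entropy bound follows from $-\ln\max q\le\Hc(q)\le\ln\Leb(A)$. For $q=\Gamma_\tau[\varphi]$ we have $\max\varphi-\varphi=\tau(\ln\max q-\ln q)$. Thus $q\in\Dc(L/\tau)$ and $\reg(q,\varphi)=\tau(\ln\max q+\Hc(q))$, which gives \eqref{eq:regret}.
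\end{proof}

Set $\Cc(M):=\prod_{(t,i)}\Dc\big(Mw(i)W(i)\big)\subseteq\Pi$.

\begin{Lemma}\label{lm:apriori}
For admissible $\pi$, with $\lambda\|\pi\|_\Hc$ read as zero if $\lambda=0$,
\begin{equation}\label{eq:apriori}
\begin{aligned}
|V^\pi_\lambda(j;t,i)|&\le C(1+\lambda\|\pi\|_\Hc)[w(i)+w(j)],\\
\operatorname{Lip}Q^\pi_\lambda(t,i,\cdot)&\le C(1+\lambda\|\pi\|_\Hc)w(i)W(i),\\
|Q^\pi_\lambda-Q^\pi_0|(t,i,a)&\le C\lambda\|\pi\|_\Hc\,w(i).
\end{aligned}
\end{equation}
On $\Cc(M)$ we have $\|\pi\|_\Hc\le C\ln(2+M)$. Finally, there is a constant $C_*$ such that, for $\lambda>0$ and $M\ge M_\lambda:=C_*(1+1/\lambda)$,
$$
\Phi_\lambda(\Cc(M))\subseteq\Cc(M)\quad\text{and}\quad\Ec_\lambda\subseteq\Cc(M).
$$
\end{Lemma}

\begin{proof}
Assumption~\ref{assum}(b) gives $\E[w(X_s)\mid X_{t+1}=j]\le Cw(j)$ for $s>t$. The first and third bounds follow by summing in \eqref{eq:V}. The second follows from the first, Assumption~\ref{assum}(c) and $w(i)+w(j)\le Cw(i)W(j)$. The bound on $\|\pi\|_\Hc$ follows from Lemma~\ref{lm:density} and $\ln(wW)\le Cw$.

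Consequently, $\Phi_\lambda$ sends an admissible $\pi$ into $\Cc(C/\lambda+C\|\pi\|_\Hc)$. Since the logarithm is sublinear, we can choose $C_*$ so that
$$
\Phi_\lambda(\Cc(M))\subseteq\Cc\big((M_\lambda+M)/2\big)\quad\text{for all }M>0 .
$$
This proves invariance. An equilibrium lies in some $\Cc(M)$, and iterating the inclusion places it in $\Cc(M_\lambda)$.
\end{proof}

\begin{Lemma}\label{lm:cont}
Fix $(t,i)$. As maps into $C(A)$, $\pi\mapsto Q^\pi_0(t,i,\cdot)$ is continuous on $\Pi$, and $(\lambda,\pi)\mapsto Q^\pi_\lambda(t,i,\cdot)$ is continuous on $[0,\infty)\times\Cc(M)$.
\end{Lemma}

\begin{proof}
Let $\mathcal U$ be the class of functions $u(\pi,j)$ that are continuous in $\pi$ on the relevant domain and satisfy $\sup_{\pi,j}|u(\pi,j)|/w(j)<\infty$. Uniformly in $a$,
$$
\sum_{k>n}p(s,j,k,a)w(k)\le(\gamma W(j)+C)\sup_{k>n}\frac{w(k)}{W(k)}\longrightarrow0\quad\text{as }n\to\infty .
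$$
So, for $u\in\mathcal U$, the map $\pi\mapsto\sum_kp(s,j,k,\cdot)u(\pi,k)$ is continuous into $C(A)$, and its integral against $\pi(s,j)$ is again in $\mathcal U$. The expected reward at $(s,j)$ belongs to $\mathcal U$, and on $\Cc(M)$ so does the entropy. By induction, every term of \eqref{eq:V} belongs to $\mathcal U$. After division by $w(j)$ the series converges uniformly, so its sum is in $\mathcal U$. One more application of the above gives the continuity of $Q^\pi_\lambda$ in $\pi$. The dependence on $\lambda$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We use the fact that $Q^\pi_\lambda(t,\cdot,\cdot)$ depends on $\pi$ only through the times $s>t$.

\medskip\noindent\textbf{Case 1: positive weights.}
Let $Z:=[\lambda_1,\lambda_2]\times\Cc(M_{\lambda_1})$ and
$$
Z_n:=\{(\lambda,\pi)\in Z:\ \pi(t,\cdot)=\Phi_\lambda(\pi)(t,\cdot)\text{ for all }t<n\}.
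$$
Let $U_t:Z\to Z$ replace $\pi(t,\cdot)$ by $\Phi_\lambda(\pi)(t,\cdot)$ and change nothing else. It is well defined and continuous by Lemmas~\ref{lm:apriori} and~\ref{lm:cont}. It enforces the condition at time $t$ and does not affect the conditions at later times. Hence $U_0\circ\dots\circ U_{n-1}$ is a retraction of $Z$ onto $Z_n$, and $Z_n$ is an AR. The sets $Z_n$ decrease. By Lemma~\ref{lm:apriori}, their intersection is the second set in the theorem. The choice $\lambda_1=\lambda_2$ gives $\Ec_\lambda$.

\medskip\noindent\textbf{Case 2: $\lambda=0$.}
Put $\varrho_{t,i}(\pi):=\reg(\pi(t,i),Q^\pi_0(t,i,\cdot))$, which is continuous on $\Pi$, and
$$
Z_n:=\{\pi\in\Pi:\ \varrho_{t,i}(\pi)\le1/n\text{ for all }t<n,\ i\in\Sc\}.
$$
Fix $n$ and write $\eps=1/n$. By \eqref{eq:regret} and \eqref{eq:apriori}, there are $\tau_i>0$ such that $\Gamma_{\tau_i}[Q^\pi_0(t,i,\cdot)]$ has regret at most $\eps/2$ for every $\pi$ and $t$. Let $U_t$ replace each $\pi(t,i)$, $i\in\Sc$, by
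$$
(1-\alpha)\pi(t,i)+\alpha\,\Gamma_{\tau_i}[Q^\pi_0(t,i,\cdot)],\qquad \alpha:=\frac{(\varrho_{t,i}(\pi)-\eps)^+}{(\varrho_{t,i}(\pi)-\eps)^++\eps/2}.
$$
This map is continuous. It leaves $\pi(t,i)$ unchanged if $\varrho_{t,i}\le\eps$. Otherwise the new regret is at most $\varrho_{t,i}-\alpha(\varrho_{t,i}-\eps/2)=\eps$. As before, $U_0\circ\dots\circ U_{n-1}$ retracts $\Pi$ onto $Z_n$. The sets $Z_n$ decrease to $\Ec_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:structure}]
Part (i) holds because $\Ec_\lambda$ is compact, connected and metrizable, and the pay-offs are continuous on it.

For (ii), the set $\bigcup_{0<\lambda\le1/n}\Ec_\lambda$ is connected, being an increasing union of connected sets by Theorem~\ref{thm:structure}. The set of limits is the decreasing intersection of the closures of these sets. It is therefore nonempty, compact and connected. Suppose that $\pi^n\in\Ec_{\lambda_n}$ tends to $\pi$ and $\lambda_n\to0+$. Then $\lambda_n\|\pi^n\|_\Hc\le C\lambda_n\ln(2+M_{\lambda_n})\to0$. By \eqref{eq:apriori} and Lemma~\ref{lm:cont}, the functions $Q^{\pi^n}_{\lambda_n}(t,i,\cdot)$ are equi-Lipschitz and converge uniformly to $Q^\pi_0(t,i,\cdot)$. Now \eqref{eq:regret} yields $\varrho_{t,i}(\pi)=0$.
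\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

Let $d:=|\Sc|$. For $\pi\in\Ec_\lambda$ put $v_t:=(V^\pi_\lambda(j;t,i))_{i,j}\in\R^{d^2}$. The vector $v_t$ determines $\pi(t,\cdot)$. Below, $C$ may depend on $\lambda$ but stays bounded for $\lambda\in(0,1]$. By Lemma~\ref{lm:apriori}, $|v_t|$, $|Q^\pi_\lambda|$ and $\lambda\|\pi\|_\Hc$ are at most $C$.

Along a segment $\varphi_r=\varphi+r\psi$, the densities $q_r=\Gamma_\lambda[\varphi_r]$ satisfy
$$
\partial_rq_r=\lambda^{-1}q_r\Big(\psi-\int_A\psi q_r\,da\Big),\qquad \partial_r\Hc(q_r)=-\lambda^{-2}\operatorname{Cov}_{q_r}(\varphi_r,\psi),
$$
as in \cite[Section 5.3]{CW}. For two equilibria $\pi,\pi'$ we obtain
$$
\|\pi(s,j)-\pi'(s,j)\|_{L^1}+\lambda|\Hc(\pi(s,j))-\Hc(\pi'(s,j))|\le C\lambda^{-1}|v_s-v'_s|.
$$
The term $s=t+k$ of \eqref{eq:V} involves the control only at the times $t+1,\dots,t+k$. Changing these one at a time gives
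\begin{equation}\label{eq:memory}
|v_t-v_t'|\le\frac C\lambda\sum_{k\ge1}\rho^k\sum_{m=1}^k|v_{t+m}-v'_{t+m}|\le\frac C\lambda\sum_{m\ge1}\rho^m|v_{t+m}-v'_{t+m}|.
\end{equation}

Fix $\theta\in(\rho,1)$ and let $\mathsf d_t(\pi,\pi'):=\sup_{k\ge0}\theta^k|v_{t+k}-v'_{t+k}|$. Then $\mathsf d_0$ is a continuous metric on the compact set $\Ec_\lambda$, so it induces the topology. We have $\mathsf d_t=\max\{|v_t-v'_t|,\theta\mathsf d_{t+1}\}$, and \eqref{eq:memory} gives $|v_t-v'_t|\le C\lambda^{-1}\mathsf d_{t+1}$. By subdividing the range of $v_t$, any set of $\mathsf d_{t+1}$-diameter at most $\eps$ splits into $\nu:=\lceil C/(\lambda\theta)\rceil^{d^2}$ sets of $\mathsf d_t$-diameter at most $\theta\eps$. Starting from $\mathsf d_n\le C$, we cover $\Ec_\lambda$ by $\nu^n$ sets of $\mathsf d_0$-diameter at most $C\theta^n$. Its Hausdorff dimension is thus at most $\ln\nu/\ln(1/\theta)$, and this bounds the topological dimension \cite[Chapter VII]{HW}. \qed

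\section{Realization of cell-like continua as equilibrium sets}\label{sec:realize}

Let $\delta$ be a discount function. A \emph{$\delta$-model} is a model that satisfies Assumption~\ref{assum} and has
$$
A=I,\qquad f(s,j,a;t,i)=\delta(s-t)g(j,a)\quad\text{with $g$ bounded.}
$$
It is \emph{time-homogeneous} if $p$ does not depend on $t$. We call $\delta$ \emph{non-exponential} if $\delta(k+1)\neq\delta(1)\delta(k)$ for some $k\ge1$. We call it \emph{weighted} if $\delta(k)=\int_{[0,1]}\rho^kF(d\rho)$ for a probability measure $F$, and we then set $\rho_0:=\max\operatorname{supp}F$. Summability forces $F(\{1\})=0$, but it allows $\rho_0=1$.

\begin{Theorem}\label{thm:realize}
Fix $\lambda\ge0$, a non-exponential discount function $\delta$, and any discount function $\widetilde\delta$. Let $K$ be a cell-like continuum.
\begin{itemize}
\item[(i)] There is a time-homogeneous $\delta$-model such that $\Ec_\lambda$ is homeomorphic to $K$ and all equilibria are stationary.
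\item[(ii)] If $K$ is finite-dimensional, there is a $\delta$-model with finitely many states such that $\Ec_\lambda$ is homeomorphic to $K$.
\item[(iii)] If $\delta$ is weighted and $\rho_0=1$, there is a $\delta$-model with nine states such that $\Ec_\lambda$ is homeomorphic to $K$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor:trichotomy}
Let $\lambda>0$ and let $\widetilde\delta=\delta$ be weighted. Up to homeomorphism, the equilibrium sets of finite-state $\delta$-models are exactly
\begin{itemize}
\item[(a)] a point, if $F$ is a point mass;
\item[(b)] the finite-dimensional cell-like continua, if $F$ is not a point mass and $\rho_0<1$;
\item[(c)] all cell-like continua, if $\rho_0=1$.
\end{itemize}
\end{Corollary}

\begin{proof}
In case (a), every equilibrium satisfies $V^\pi_\lambda(j;t,i)=\rho_0\lambda\ln\int_A\exp(Q^\pi_\lambda(t+1,j,a)/\lambda)\,da$. The right-hand side is a $\rho_0$-contraction of the bounded function $V^\pi_\lambda$, so the equilibrium is unique. In the other cases $\delta(2)>\delta(1)^2$, and we combine Theorems~\ref{thm:structure}, \ref{thm:dim} and~\ref{thm:realize}.
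\end{proof}

\begin{Remark}
For quasi-hyperbolic discounting, $F$ has two atoms, one of them at zero, and case (b) applies. For $\delta(k)=(1+\alpha k)^{-\beta}$ with $\alpha>0$ and $\beta>1$, the measure $F$ is the law of $e^{-Y}$ for a gamma variable $Y$, and case (c) applies.
\end{Remark}

\subsection{Circuits as equilibrium conditions}

Fix $k\ge1$ with $\delta(k+1)\ne\delta(1)\delta(k)$, and put
$$
e(n):=\delta(n+k)-\delta(k)\delta(n).
$$
Paying $\delta(k)$ at some date in return for $1$ at $k$ periods later is worth $e(n)$ to the self who lives $n$ periods before that date. The self who makes this trade is indifferent to it, as $e(0)=0$. Her predecessor is not, as $e(1)\neq0$. Note also that $|e|\le1$ and $\delta(1)>0$.

For $u\in\R$, let $\varpi_u\in\Pc(I)$ maximize $\int_I(ua-a^2/2)\varpi(da)+\lambda\Hc(\varpi)$. The maximizer is unique, and it is a point mass if $\lambda=0$. Its mean is an odd continuous function of $u$, analytic near $0$, with positive derivative at $0$. Choose $\beta>0$ so that $h(u):=\int_Ia\,\varpi_{\beta u}(da)$ has $h'(0)=2$. Then
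\begin{equation}\label{eq:h}
h:\R\to I,\qquad h(u)=2u+O(u^2).
\end{equation}

A \emph{circuit} has a finite or countable set of \emph{neurons}, one of which is labelled $1$, and a finite, possibly empty, set of \emph{channels}. Each channel $c$ has release probabilities $q_s(c)\in[0,1]$. Let $\tau(c,t)$ be the first $s\ge t+2$ at which an independent coin with success probability $q_s(c)$ succeeds. A \emph{solution} of the circuit is a family of signals $x_t(j)\in I$, indexed by $t\in\N_0$ and neurons $j$, such that
\begin{equation}\label{eq:circuit}
\begin{aligned}
x_t(j)&=h\Big(b_t(j)+\sum_{l}\omega_t(j,l)x_{t+1}(l)+\sum_c\omega_t(j,c)Y_t(c)\Big),\\
Y_t(c)&:=\E\big[e(\tau(c,t)-t)\,x_{\tau(c,t)}(1);\ \tau(c,t)<\infty\big].
\end{aligned}
\end{equation}
Here $l$ runs over neurons and $c$ over channels. For each $(t,j)$, we require that finitely many of the coefficients $b_t(j),\omega_t(j,\cdot)$ are nonzero and that their absolute values sum to at most $2$. Solutions carry the product topology.

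We associate a model with a circuit. Its states are an absorbing state $\partial$ and the pairs $(u,\sigma)$, where $\sigma=\pm1$ and $u$ is a neuron, a channel, or one of $k$ symbols $z_1,\dots,z_k$. For a constant $R>0$ and each neuron $j$, set
$$
\kappa_t(j,z_1):=\frac{\beta b_t(j)}{R\delta(1)},\qquad \kappa_t(j,l):=\frac{2\beta\omega_t(j,l)}{Re(1)},\qquad \kappa_t(j,c):=\frac{2\beta\omega_t(j,c)}{R},
$$
and $\kappa_t(j,z_m):=0$ for $m>1$. Fix $R$ so large that $\sum_u|\kappa_t(j,u)|\le1/2$ for all $(t,j)$. Every state pays $-a^2/2$. The additional rewards and the transitions at time $t$ are as follows.
\begin{itemize}
\item For $m>1$, the state $(z_m,\sigma)$ moves to $(z_{m-1},\sigma)$. The state $(z_1,\sigma)$ pays $\sigma R$ and moves to $\partial$.
\item A channel state $(c,\sigma)$ moves to $(1,\sigma)$ with probability $q_{t+1}(c)$, and otherwise stays.
\item A neuron state $(j,\sigma)$ pays $-\sigma R\delta(k)a/2$. It moves to $(u,\sigma')$ with probability
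$$
\tfrac14(1+\sigma\sigma'a)\mathbf 1_{\{u=z_k\}}+\tfrac12\big(|\kappa_t(j,u)|+\sigma'a\,\kappa_t(j,u)\big),
$$
and to $\partial$ with the remaining probability.
\end{itemize}
With finitely many neurons, this is clearly a $\delta$-model.

\begin{Lemma}\label{lm:circuit}
If the associated model satisfies Assumption~\ref{assum}, then $\Ec_\lambda$ is homeomorphic to the set of solutions of the circuit.
\end{Lemma}

\begin{proof}
The function $V^\pi_\lambda$ does not depend on the evaluating state. For admissible $\pi$, put
$$
\Delta_t(u):=\tfrac12\big[V^\pi_\lambda((u,+1);t)-V^\pi_\lambda((u,-1);t)\big].
$$
Outside the neuron states, the action does not affect the transition, so every equilibrium uses $\varpi_0$ there. For any admissible control with this property, $\Delta_t(z_m)=R\delta(m)$. Up to a term independent of $a$, it follows that
\begin{equation}\label{eq:twin}
Q^\pi_\lambda(t,(j,\sigma),a)=-\frac{a^2}2-\frac{\sigma R\delta(k)a}2+\frac{\sigma a}{2}\Delta_t(z_k)+a\sum_u\kappa_t(j,u)\Delta_t(u).
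\end{equation}
The two terms containing $\sigma$ cancel. So an equilibrium uses the same measure at $(j,+1)$ and $(j,-1)$.

Take any admissible control with these two properties, and let $x_t(j)$ be its mean action at $(t,(j,\pm1))$. Compare the processes started from $(l,+1)$ and $(l,-1)$ at a time $s>t$. They have the same quadratic costs, the same entropies, and the same transitions through the coefficients $\kappa$. They differ only in the expected rewards $-\sigma R\delta(k)x_s(l)/2$ at time $s$ and $\sigma Rx_s(l)/2$ at time $s+k$. For the self at time $t$, half the difference of their values is therefore $Re(s-t)x_s(l)/2$. A process in a channel keeps its sign until it reaches neuron $1$. Hence
$$
\Delta_t(l)=\tfrac R2e(1)x_{t+1}(l),\qquad\Delta_t(c)=\tfrac R2Y_t(c),\qquad\Delta_t(z_1)=R\delta(1).
$$
By \eqref{eq:twin}, the equilibrium condition at $(t,(j,\sigma))$ now reads $\pi(t,(j,\sigma))=\varpi_{\beta\xi}$, where $\xi$ is the argument of $h$ in \eqref{eq:circuit}.

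Thus the means of an equilibrium solve the circuit and determine the equilibrium. Conversely, for a solution $x$, this formula defines a control with means $x$. It is admissible because $|\xi|\le2$, and it is an equilibrium by the same computation. The map $\pi\mapsto x$ is a continuous bijection from a compact space, hence a homeomorphism.
\end{proof}

\begin{Remark}
The stationary equilibria alone need not form a connected set. For $\lambda=0$, the circuit $x_t=h(x_{t+1})$ has exactly three constant solutions, namely $-1$, $0$ and $1$.
\end{Remark}

The coefficients of a circuit are bounded, so large gains have to come from iteration.

\begin{Lemma}\label{lm:amplify}
Let $G:I^D\to I^D$ be continuous and analytic near $0$, with $G(0)=0$ and $G'(0)=2\Id$. Then the iterates $G^N(2^{-N}y)$ converge, locally uniformly in $y\in\R^D$, to a continuous map $P_G:\R^D\to I^D$. This map fixes $0$ and is a local homeomorphism there.
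\end{Lemma}

\begin{proof}
The matrix $2\Id$ is expanding and has no resonances. By Poincar\'e's linearization theorem \cite[\S25]{Arnold}, there is an analytic germ $P_G$ with $P_G(0)=0$, $P_G'(0)=\Id$ and $G(P_G(y))=P_G(2y)$. The formula $P_G(y)=G^N(P_G(2^{-N}y))$, with $N$ large, extends the germ and the functional equation to $\R^D$. Using the local inverse, $G^N(2^{-N}y)=P_G\big(2^NP_G^{-1}(2^{-N}y)\big)\to P_G(y)$.
\end{proof}

Write $P:=P_h$, and let it act on vectors coordinatewise. A \emph{net} is a map
\begin{equation}\label{eq:net}
\psi:I^{D'}\to I^D,\qquad\psi(y)=P\big(\Xi'P(\Xi y+\zeta)\big),
\end{equation}
where $\Xi\in\R^{J\times D'}$, $\Xi'\in\R^{D\times J}$ and $\zeta\in\R^J$ for some $J$. Since $P$ is bounded, continuous and nonconstant, the functions $y\mapsto P(\xi\cdot y+\zeta_0)$ span a dense subspace of $C(I^{D'})$ \cite[Theorem 2]{Hornik}. Consequently,
\begin{equation}\label{eq:dense}
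P\circ\varphi\text{ is a uniform limit of nets, for every continuous }\varphi:I^{D'}\to\R^D .
\end{equation}

\subsection{Proof of Theorem \ref{thm:realize}, parts (i) and (ii)}

A \emph{block} is the part of a circuit on a finite time interval $[T,T')$, all of whose signals are continuous functions of an \emph{input} $y\in I^{D'}$. The input consists of designated signals at times $\ge T'$. The \emph{output} is a designated vector of $D$ signals of the block, and the resulting map $I^{D'}\to I^D$ is the \emph{transfer map}. We list the steps of a block in decreasing order of time. The next construction adapts the register model of \cite{KL} to bounded coefficients.

\begin{Lemma}\label{lm:register}
Every net $\psi:I^{D'}\to I^D$ is a uniform limit of transfer maps of blocks that use $D'+D+1$ neurons and no channels, with input at time $T'$ and output at time $T$.
\end{Lemma}

\begin{proof}
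The neurons are registers $u_1,\dots,u_{D'}$, accumulators $v_1,\dots,v_D$ and one work neuron. Unless stated otherwise, a register or accumulator is updated by $x\mapsto h(x/2)$, and the work neuron is set to $0$. Let $\eta:=2^{-N}$.
\begin{enumerate}
\item Set $u_m=h(\eta y_m/2)$ and $v_m=0$.
\item Do the following for $r=1,\dots,J$ in turn. Set the work neuron to $h\big(\frac12\eta(\Xi u)_r+\frac12\eta^2\zeta_r\big)$, apply $h$ to it $2N$ times, and call the result $a_r$. Then replace each $v_m$ by $h\big(\frac12v_m+\frac12\eta\,\Xi'_{mr}a_r\big)$.
\item Apply $h$ to each accumulator $N$ times, and output the accumulators.
\end{enumerate}
For large $N$ the coefficients obey the required bound. Stages 1 and 2 take $O(N)$ steps, and $h(x/2)=x+O(x^2)$ by \eqref{eq:h}. By induction, the registers and accumulators remain $O(\eta)$ during these stages, and the quadratic errors add up to $O(N\eta^2)=o(\eta)$. Hence $u=\eta(y+o(1))$ throughout, and the work neuron is loaded with $\eta^2((\Xi y+\zeta)_r+o(1))$. Lemma~\ref{lm:amplify} gives $a_r=P((\Xi y+\zeta)_r)+o(1)$. After Stage 2 we thus have $v=\eta(\Xi'P(\Xi y+\zeta)+o(1))$, and Stage 3 returns $\psi(y)+o(1)$. All errors are uniform in $y$.
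\end{proof}

Fix $r_*\in(0,1)$ such that $P$ has a continuous right inverse on $[-r_*,r_*]$. By Lemma~\ref{lm:cubes}, we may assume that $K=\varprojlim(X_n,f_n)$ with $X_n=[-r_*,r_*]^{D_n}$. Extend $f_n$ to $I^{D_{n+1}}$ by composing with the coordinatewise projection onto $X_{n+1}$. For $\eps\in(0,1)$, the map $(1-\eps)f_n$ has the form $P\circ\varphi$ and takes values in the interior of $X_n$. By \eqref{eq:dense} and Lemma~\ref{lm:register},
\begin{equation}\label{eq:approx}
f_n\text{ is a uniform limit of transfer maps that send all of $I^{D_{n+1}}$ into }X_n .
\end{equation}

\begin{proof}[Proof of part (ii)]
Here $D_n=D$ for all $n$. Using \eqref{eq:approx}, choose blocks successively so that their transfer maps $g_n$ meet the tolerances of Lemma~\ref{lm:brown}. Place the blocks on consecutive time intervals starting at $0$, on the same $2D+1$ neurons, and let block $n$ read the output $y^{n+1}$ of block $n+1$. In any solution, $y^n=g_n(y^{n+1})\in X_n$, and all signals of block $n$ are continuous functions of $y^{n+1}$. Conversely, every element of $\varprojlim(X_n,g_n)$ gives a solution. The solution set is thus homeomorphic to $K$, and Lemma~\ref{lm:circuit} applies.
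\end{proof}

\begin{proof}[Proof of part (i)]
\textbf{Step 1: time-independent coefficients.}
In the construction of Lemma~\ref{lm:register}, give each pair (neuron, step) a neuron of its own, and use its coefficients at all times. Block $n$ becomes a finite layered network that reads the output neurons of block $n+1$. Write $y^n_t$ for its output at time $t$. Replace the loading of the registers in Stage 1 by $L$ layers:
$$
u^{(1)}_t=h\Big(\frac\eta{2L}y^{n+1}_{t+1}\Big),\qquad u^{(l)}_t=h\Big(\frac12u^{(l-1)}_{t+1}+\frac\eta{2L}y^{n+1}_{t+1}\Big),\quad 2\le l\le L .
$$
For fixed $L$, we get $u^{(L)}_t=\frac\eta L\sum_{l=1}^Ly^{n+1}_{t+l}+O(\eta^2)$. If $\Lambda$ is the number of remaining layers, then
$$
y^n_t=G_n\big(y^{n+1}_{t+\Lambda+1},\dots,y^{n+1}_{t+\Lambda+L}\big)
$$
for a continuous map $G_n$. As in \eqref{eq:approx}, we can arrange that $G_n$ takes values in $X_n$ and is arbitrarily close to $f_n$ evaluated at the average of its $L$ arguments. Put $g_n(y):=G_n(y,\dots,y)$.

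\medskip\noindent\textbf{Step 2: all solutions are constant in time.}
For a solution, let $\iota_n:=\sup_t|y^n_{t+1}-y^n_t|$. Consecutive averages differ by at most $2/L$. So, by taking first $L$ large and then the approximation accurate, we make $\iota_n$ as small as we wish, whatever the later blocks are. Moreover, $\iota_m$ is at most the modulus of continuity of $G_m$ evaluated at $\iota_{m+1}$. Given blocks $1,\dots,n-1$, we can therefore choose block $n$ so that $\iota_m\le1/n$ for all $m\le n$ in every solution, and so that $g_n$ meets the tolerance of Lemma~\ref{lm:brown}. In the resulting circuit every $\iota_m$ vanishes. Thus all solutions are constant in time, and they form a copy of $\varprojlim(X_n,g_n)\cong K$.

\medskip\noindent\textbf{Step 3: the weights.}
Put $w=n$ and $W=n^2$ on the states belonging to block $n$, and $w=W=1$ on the finitely many other states. Each block is finite, so the conditions on the weights hold. From block $n$, the process moves to a neuron state with probability at most $1/2$, and only to blocks $n$ and $n+1$. Therefore
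$$
\textstyle\sum_jp\,w(j)\le\frac12(n+1)+1,\qquad\sum_jp\,W(j)\le\frac12(n+1)^2+1\le\frac34n^2+3 .
$$
This gives Assumption~\ref{assum}(b). Each transition probability is affine in $a$, with slope bounded in absolute value by its value at $a=0$, so (c) follows from (b). Conditions (a) and (d) are clear. Lemma~\ref{lm:circuit} and its proof now show that $\Ec_\lambda\cong K$ and that all equilibria are stationary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:realize}, part (iii)}

Now $\delta$ is weighted with $\rho_0=1$. We take $k=1$, so that
$$
e(n)=\int\rho^n(\rho-\bar\rho)F(d\rho),\qquad\bar\rho:=\delta(1)<1,
$$
and $e(1)$ is the positive variance of $F$. We use one neuron, whose signal we write as $x_t$, and two channels. The associated model has nine states. A vector is stored as the values of the neuron at several different times. The next lemma shows that it can be recovered at subexponential cost.

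\begin{Lemma}\label{lm:read}
Let $\mathsf E_D(n,B):=\big(e(n+l+mB)\big)_{l,m=0}^{D-1}$. For every $D\in\N$ and $\eps>0$ there is $n_0$ such that, for $n\ge n_0$ and $1\le B\le n$, this matrix is invertible and $\|\mathsf E_D(n,B)^{-1}\|\le\exp(\eps n)$.
\end{Lemma}

\begin{proof}
Andr\'eief's identity (the integral form of the Cauchy--Binet formula) and the Vandermonde formula give
$$
D!\det\mathsf E_D(n,B)=\int_{[0,1]^D}\prod_{i<j}(\rho_j-\rho_i)(\rho_j^B-\rho_i^B)\prod_{i=1}^D\rho_i^n(\rho_i-\bar\rho)\,F(d\rho_1)\cdots F(d\rho_D).
$$
The integrand is nonnegative on $[\bar\rho,1]^D$ and at least $-\bar\rho^{\,n}$ elsewhere. Choose $\theta<1$ with $\theta^{D^2}>\max\{\bar\rho,\exp(-\eps)\}$. The point $1$ lies in the support of $F$ and is not an atom, so $(\theta,1)$ contains $D$ disjoint compact intervals of positive $F$-measure. On their product, the numbers $|\rho_j-\rho_i|$ and $\rho_i-\bar\rho$ are bounded away from zero, and $|\rho_j^B-\rho_i^B|\ge\theta^n|\rho_j-\rho_i|$. Hence
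$$
D!\det\mathsf E_D(n,B)\ge c\,\theta^{D^2n}-\bar\rho^{\,n},
$$
with $c>0$ independent of $n$ and $B$. The entries of the matrix are bounded by $1$, so Cramer's rule completes the proof.
\end{proof}

\begin{proof}[Proof of part (iii)]
\textbf{Step 1: records and layers.}
The \emph{$(D,B)$-record} at time $T$ is the vector $(x_{T+mB})_{m=0}^{D-1}$. A \emph{layer} is a block on $[T,T')$, with $T'>T+DB$, whose input $y$ is the $(D',B')$-record at $T'$ and whose output is the $(D,B)$-record at $T$. We always take $B\ge D'$.

Our circuit will be a sequence of consecutive layers, which are assigned to the two channels alternately. At the $m$th time of a layer's output record, its channel has release probability $1/(D-m)$. All other release probabilities vanish. A layer reads only the channel of the next layer, and that channel releases nothing during $[T,T')$. For $T\le t\le T'-2$, its release time is therefore uniform over the times of the input record. The signal available to the layer is
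$$
Y_t=\frac1{D'}\sum_{m=0}^{D'-1}e(T'+mB'-t)\,y_m .
$$

\medskip\noindent\textbf{Step 2: the layer associated with an affine map.}
Let $y\mapsto\Xi y+\zeta$ map $\R^{D'}$ to $\R^D$. For $0\le m<D$, put $t_m:=T+(m+1)B-1$ and $n_m:=T'-t_m$. Then
$$
(Y_{t_m-l})_{l=0}^{D'-1}=\frac1{D'}\mathsf E_{D'}(n_m,B')\,y .
$$
If this matrix is invertible, then $(\Xi y)_m=\sum_l\alpha_{ml}Y_{t_m-l}$, where $(\alpha_{ml})_l$ is the $m$th row of $D'\,\Xi\,\mathsf E_{D'}(n_m,B')^{-1}$. Define
\begin{equation}\label{eq:slot}
x_{t_m-l}=\begin{cases}
h\big(2^{-B}(\zeta_m+\alpha_{m0}Y_{t_m})\big),&l=0,\\
h\big(x_{t_m-l+1}+2^{l-B}\alpha_{ml}Y_{t_m-l}\big),&1\le l<D',\\
h(x_{t_m-l+1}),&D'\le l<B,
\end{cases}
\end{equation}
and let all coefficients vanish on $[T+DB,T')$. The step $l=B-1$ produces the $m$th output. If $h(u)$ were replaced by $2u$, the transfer map would be exactly $\Xi y+\zeta$. We use this construction in three ways.

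\smallskip
\emph{Long layers.} Fix $\Xi$ and $\zeta$. Take $T'=T+(D+1)B$ and $B'\le B$, so that $B<n_m\le DB+1$. By Lemma~\ref{lm:read} with $\eps=1/(8D)$, we have $|\alpha_{ml}|\le2^{B/4}$ for all large $B$, uniformly in $B'$. The coefficients then obey the required bound. In the first $D'$ steps of \eqref{eq:slot}, the arguments of $h$ are $O(2^{-3B/4})$. By \eqref{eq:h}, the signal after these steps is
$$
2^{D'-B}\big((\Xi y+\zeta)_m+O(2^{-B/2})\big).
$$
The remaining steps apply $h$ exactly $B-D'$ times. By Lemma~\ref{lm:amplify}, the transfer map converges to $P(\Xi y+\zeta)$ as $B\to\infty$, uniformly in $y$ and in $B'\le B$.

\smallskip
\emph{Amplifiers.} For each $D$, fix $B_D\ge D$ so large that the long layer with $D'=D$, $\Xi=2\Id$, $\zeta=0$ and $B=B'=B_D$ exists. Call the $(D,B_D)$-records \emph{standard}. The transfer map $H_D:I^D\to I^D$ of this layer fixes $0$, is analytic near $0$, and has derivative exactly $2\Id$ there. So Lemma~\ref{lm:amplify} applies to $H_D$.

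\smallskip
\emph{Converters.} Given $D$ and any $B'$, take $D'=D$ and $B=B_D$. Fix $T'-T$ so large that all the matrices $\mathsf E_D(n_m,B')$ are invertible, which is possible by Lemma~\ref{lm:read}. Let $\Xi=\eta\Id$ and $\zeta=0$. Then $\alpha_{ml}=O(\eta)$, so the coefficient bound holds for small $\eta$. The layer turns a $(D,B')$-record $y$ into the standard record $\eta y+O(\eta^2)$, uniformly in $y$.

\medskip\noindent\textbf{Step 3: blocks between standard records.}
Let $\psi$ be the net \eqref{eq:net}. Starting from a standard record of length $D'$, apply in decreasing order of time:
\begin{itemize}
\item the long layer for $y\mapsto\Xi y+\zeta$, with output spacing $B$;
\item the long layer for $y\mapsto\Xi'y$, with output spacing $B$;
\item the converter with $\eta=2^{-N}$;
\item $N$ amplifiers.
\end{itemize}
The output is a standard record of length $D$. Letting first $N\to\infty$ and then $B\to\infty$, the transfer map converges uniformly to $P_{H_D}\circ\psi$.

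Choose $r_D\in(0,1)$ so that $P_{H_D}\circ P$ has a continuous right inverse on $[-r_D,r_D]^D$. By \eqref{eq:dense}, every continuous map $I^{D'}\to[-r_D,r_D]^D$ is then a uniform limit of transfer maps between standard records. Write $K=\varprojlim(X_n,f_n)$ with $X_n=[-r_{D_n},r_{D_n}]^{D_n}$. As before, \eqref{eq:approx} holds. The standard spacings do not depend on the accuracy of the approximation, so the blocks can be chosen successively and joined exactly as in the proof of part (ii). Lemmas~\ref{lm:brown} and~\ref{lm:circuit} give $\Ec_\lambda\cong K$.
\end{proof}

\section{An example with one stationary equilibrium and equilibria of every period}\label{sec:example}

Large equilibrium sets also occur in very simple models. We take the example of \cite[Section 5.2]{CW}, in which $\Sc=\{1,2\}$ and $A=[0,1]$. State $1$ is absorbing, and action $a$ leads from state $2$ to state $1$ with probability $a$. The reward is $\delta(s-t)g(j,a)$, where
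$$
g(1,a)=0,\qquad g(2,a)=-2-4a,\qquad\delta(k)=\widetilde\delta(k)=\tfrac12(0.99)^k+\tfrac12(0.01)^k .
$$
The entropy weight used in \cite{CW} is $\lambda=10^{-2}$.

\begin{Proposition}\label{prop:example}
\begin{itemize}
\item[(i)] For every $\lambda>0$ there is exactly one stationary equilibrium.
\item[(ii)] For $0<\lambda\le10^{-2}$ there is an equilibrium of least period two in $t$. Hence there is a continuum of equilibria.
\item[(iii)] For $0<\lambda\le10^{-3}$ and every $n\ge2$, there are at least $2^{\lfloor n/2\rfloor}$ equilibria of period $n$, and one of them has least period $n$.
\end{itemize}
\end{Proposition}

\begin{proof}
In state $1$ an equilibrium is uniform and has value zero. Write $V^\pi_\lambda(2;t)=-(y_t+z_t)/2$, where $y_t$ and $z_t$ are the expected costs, entropy included, under the discount factors $\rho_1=0.99$ and $\rho_2=0.01$. In state $2$ the equilibrium density at time $t$ is proportional to $\exp(\xi a)$, with
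$$
\xi=\frac{u-8}{2\lambda},\qquad u:=y+z,
$$
evaluated at $(y_t,z_t)$. Let $m(\xi)$ be the mean of this density, let $\eta(\xi)$ be minus its entropy, and put $c:=2+4m+\lambda\eta$. Then $(y_t,z_t)=\Theta(y_{t+1},z_{t+1})$, where
$$
\Theta(y,z):=\big(\rho_1[c+(1-m)y],\ \rho_2[c+(1-m)z]\big).
$$
Conversely, iterating this recursion shows that every bounded solution comes from an equilibrium. The correspondence is one-to-one and preserves periods.

We have $m(\xi)=(1-\exp(-\xi))^{-1}-\xi^{-1}$, and the density is at most $1+|\xi|$. Thus
\begin{equation}\label{eq:eg}
0\le\eta\le\ln(1+|\xi|),\qquad m\le1/|\xi|\ \text{ if }\xi<0,\qquad1-m\le1/\xi\ \text{ if }\xi>0.
\end{equation}
Also, $m'$ is the variance of the density and $\eta'=\xi m'$, so that $c'=m'u/2$.

\medskip\noindent\textbf{Part (i).}
Put $M_i:=\rho_i/(1-\rho_i+\rho_im)$, so that $dM_i/dm=-M_i^2$. The fixed points of $\Theta$ are the points $(cM_1,cM_2)$ with $\chi(\xi):=c(M_1+M_2)-8-2\lambda\xi=0$. At any zero,
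$$
\chi'=cm'\big[\tfrac12(M_1+M_2)^2-M_1^2-M_2^2\big]-2\lambda<0 ,
$$
so there is at most one zero. We have $\chi(0)=4(0.99/0.505+0.01/0.995)-8<0$. Since $m(-1)<0.42$, we have $cM_1\ge(2+4m)M_1>8.5$ at $\xi=-1$, and so $\chi(-1)>0$. There is thus exactly one zero, and it lies in $(-1,0)$.

\medskip\noindent\textbf{Part (ii).}
The Jacobian of $\Theta$ is
$$
\Theta'=\begin{pmatrix}\rho_1&0\\0&\rho_2\end{pmatrix}\left[(1-m)\Id+\frac{m'\,(y-z)}{4\lambda}\begin{pmatrix}-1&-1\\1&1\end{pmatrix}\right].
$$
Its determinant is $\rho_1\rho_2(1-m)^2\in(0,1)$, and its trace is $1-m-0.98\,m'(y-z)/(4\lambda)$. At the fixed point, $u\ge7.98$ and $z=cM_2<0.05$, so $y-z>7.8$. There the density exceeds $1/2$ on $[0,1]$, so $m'>1/24$. Hence the trace is less than $-6$, and
$$
\det(\Id-\Theta')\det(\Id+\Theta')<0 .
$$
The fixed point of $\Theta$ therefore has index $-1$ as a fixed point of $\Theta^2$. On $[0,1000]\times[0,1]$ we have $2\le c\le7$ by \eqref{eq:eg}, so $\Theta$ maps this rectangle into its interior. The total fixed point index of $\Theta^2$ on the rectangle is thus $1$. It follows that $\Theta^2$ has another fixed point, which has least period two by (i). Corollary~\ref{cor:structure} gives the continuum.

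\medskip\noindent\textbf{Part (iii).}
In the coordinates $(u,z)$, write $\Theta=(\Theta_1,\Theta_2)$. Then
$$
\Theta_1(u,z)=6+\lambda\eta+(1-m)(0.99u-0.98z-4).
$$
On $[6,9]\times[0,0.07]$, \eqref{eq:eg} gives $0\le\lambda\eta<0.007$ and $\Theta_2\in[0,0.07]$. For all $z\in[0,0.07]$ it also gives
\begin{align*}
\Theta_1(6.03,z)&\le6.007+1.97<7.98, & \Theta_1(7,z)&\ge6+0.998\cdot2.86>8.8,\\
\Theta_1(7.98,z)&\ge6+0.9\cdot3.83>8.8, & \Theta_1(8.8,z)&\le6.007+0.0025\cdot4.72<6.03 .
\end{align*}
Let $J_0:=[6.03,7]$ and $J_1:=[7.98,8.8]$. Take a cyclic binary word $(\sigma_t)_{t\in\mathbb Z/n\mathbb Z}$ without two consecutive zeros, and consider the box $\prod_t(J_{\sigma_t}\times[0,0.07])$. The function $\Theta_1(u_t,z_t)-u_{t-1}$ has opposite signs on the two faces where $u_t$ is extreme. The same holds, weakly, for $\Theta_2(u_{t+1},z_{t+1})-z_t$ on the two faces where $z_t$ is extreme. By the Poincar\'e--Miranda theorem these $2n$ functions have a common zero, which is an $n$-periodic equilibrium with $u_t\in J_{\sigma_t}$. Different words give different equilibria, and there are at least $2^{\lfloor n/2\rfloor}$ words. A word with a single zero gives least period $n$.
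\end{proof}

\begin{Remark}
The uniqueness in \cite[Remark 5.4]{CW} is derived on the subspace of time-independent values, and part (i) confirms it there. Part (ii) shows that it does not extend to the controls allowed in \cite[Definition 2.1]{CW}. The period-two equilibrium is a different object from the period-two orbit of policy iteration in \cite[Proposition 5.1]{CW}. That orbit alternates between two stationary controls, neither of which is an equilibrium, and the nonconvergence result of \cite{CW} is unaffected.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{Arnold} V.~I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Second edition, Springer, 1988.
\bibitem{Aron} N. Aronszajn. Le correspondant topologique de l'unicit\'e dans la th\'eorie des \'equations diff\'erentielles. \emph{Ann. of Math.}, 43:730--738, 1942.
\bibitem{BV} D. Balkenborg and D. Vermeulen. Universality of Nash components. \emph{Games Econom. Behav.}, 86:67--76, 2014.
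\bibitem{BH} E. Bayraktar and B. Han. Existence of Markov equilibrium control in discrete time. arXiv:2308.07227.
\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.
\bibitem{Brown} M. Brown. Some applications of an approximation theorem for inverse limits. \emph{Proc. Amer. Math. Soc.}, 11:478--483, 1960.
\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
\bibitem{DGP} C. Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39:195--259, 2009.
\bibitem{Datta} R.~S. Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.}, 28:424--432, 2003.
\bibitem{DRS} S. Demichelis, K. Ritzberger, and J.~M. Swinkels. The simple geometry of perfect information games. \emph{Internat. J. Game Theory}, 32:315--338, 2004.
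\bibitem{Dug} J. Dugundji. An extension of Tietze's theorem. \emph{Pacific J. Math.}, 1:353--367, 1951.
\bibitem{EL} I. Ekeland and A. Lazrak. Equilibrium policies when preferences are time inconsistent. arXiv:0808.3790.
\bibitem{FL} D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{J. Econom. Theory}, 31:251--268, 1983.
\bibitem{Hornik} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
\bibitem{HYZ} Y.-J. Huang, X. Yu, and K. Zhang. Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145, 2026.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{Hyman} D.~M. Hyman. On decreasing sequences of compact absolute retracts. \emph{Fund. Math.}, 64:91--97, 1969.
\bibitem{JN} A. Ja\'skiewicz and A.~S. Nowak. Markov decision processes with quasi-hyperbolic discounting. \emph{Finance Stoch.}, 25:189--229, 2021.
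\bibitem{KSY} J. Kennedy, D.~R. Stockman, and J.~A. Yorke. Inverse limits and an implicitly defined difference equation from economics. \emph{Topology Appl.}, 154:2533--2552, 2007.
\bibitem{KL} P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020.
\bibitem{KS} P. Krusell and A.~A. Smith, Jr. Consumption--savings decisions with quasi-geometric discounting. \emph{Econometrica}, 71:365--375, 2003.
\bibitem{Lacher} R.~C. Lacher. Cell-like mappings, I. \emph{Pacific J. Math.}, 30:717--731, 1969.
\bibitem{MR} A. Medio and B. Raines. Backward dynamics in economics. The inverse limit approach. \emph{J. Econom. Dynam. Control}, 31:1633--1671, 2007.
\bibitem{NZ} M. Nutz and Y. Zhang. Conditional optimal stopping: a time-inconsistent optimization. arXiv:1901.05802.
\bibitem{OR} T. O'Donoghue and M. Rabin. Choice and procrastination. \emph{Quart. J. Econ.}, 116:121--160, 2001.
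\bibitem{Strotz} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23:165--180, 1955.
\end{thebibliography}

\end{document}
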